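# Identification via Gaussian Multiple Access Channels with Feedback: How Many Senders?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless feedback allows each sender of a $K$-sender Gaussian multiple access channel to have arbitrarily many identities. We ask how the blocklength must then grow with $K$, under an average power constraint. The receiver expects one identity from each sender. It must name the senders that deviate, or report that there are more than $s$ of them.

For a fixed signal-to-noise ratio $P$ and $s\to\infty$, the least blocklength is asymptotic to $2s\log K/\log(1+2sP)$, for every error probability $\lambda\in(0,1)$. In particular, deciding separately on all senders costs two channel uses per sender. For fixed $s\ge1$, this formula holds in the limit $\lambda\to0$ but at no fixed $\lambda$. For $s=1$, the exponential growth rate of $K$ is an infinite staircase in $\lambda$: it equals $\frac12\log(1+\frac{2PM}{M-1})$ when $\frac1M<\lambda<\frac1{M-1}$ for an integer $M\ge2$. If each sender contributes an independent Gaussian state of the same fixed variance and $1\le s=K^{o(1)}$, the least blocklength is asymptotically half of the formula.

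## I. Introduction

In the identification (ID) problem of Ahlswede and Dueck [1], the receiver tests whether one particular message was sent. Feedback helps with this task because it turns channel noise into common randomness [2]. On the Gaussian channel the supply of randomness is unlimited, and one fixed blocklength supports any number of identities [3]. Zhao, Labidi, Boche, Jorswieck and Deppe [4] studied identification with feedback (IDF) via the $K$-sender Gaussian multiple access channel (K-GMAC) and its state-dependent version (K-SD-GMAC). They showed that all senders achieve infinite rates at once.

Since identities cost nothing in this model, it is natural to ask what a sender costs. The scheme of [4] decodes a hash value from every sender, so its blocklength is at least of order $K/\log K$. Whether this is necessary depends on the receiver's task, and [4] contains two tasks. Its system model asks for a separate decision on each sender. Its definition of a code asks for one decision on the whole tuple of identities. Both give infinite rates, but they are far apart when $K$ grows.

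We connect the two tasks by a *resolution* $s$, the number of deviating senders that the receiver must be able to name. For a fixed signal-to-noise ratio $P$ and error probability $\lambda$, we obtain the following.

| Resolution | Least blocklength as $K\to\infty$ |
|---|---|
| $s=0$ (one joint decision) | bounded |
| $s=1$, with $\frac1M<\lambda<\frac1{M-1}$ | $\sim 2\log K/\log(1+\frac{2PM}{M-1})$ |
| fixed $s\ge1$, then $\lambda\to0$ | $\sim 2s\log K/\log(1+2sP)$ |
| $s\to\infty$, any $\lambda$ | $\sim 2s\log K/\log(1+2sP)$ |
| $s=K$ (all separate decisions), any $\lambda$ | $\sim 2K$ |

The closest earlier results concern the detection of active users without feedback. Jin, Kim and Rao [5] found the exact asymptotics of support recovery at fixed sparsity. Chen, Chen and Guo [6] showed, under growth conditions, that finding about $s$ active users among $K$ takes $2KH_2(s/K)/\log(1+sP)$ channel uses, where $H_2$ is the binary entropy. In those problems a user knows that it is active. In ours no sender knows whether it deviates, because the expected identities are known only to the receiver.

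In communication complexity, Molinaro, Woodruff and Yaroslavtsev [7] and Sağlam and Tardos [8] proved that $K$ equality tests need $\Omega(K\log K)$ bits of one-way communication. Sketches that locate mismatches appear, for example, in [9]. Our converse needs the leading constant of such a bound for all $s\to\infty$ and all $\lambda<1$, which we prove in Lemma 12.

The converse must also exclude a coherent power gain through feedback. For fixed $K$, the symmetric feedback sum capacity was found in [10] using dependence balance [11]. Lemma 13 is an estimate in the same spirit that is uniform in $K$ and in the blocklength. We know of no earlier work that determines the IDF blocklength as a function of the number of senders.

*Outline:* Section II recalls the single-user result and some standard tools. Section III defines codes with resolution $s$ and states the theorems. Section IV contains the proofs, and Section V discusses consequences and open cases.

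## II. Preliminaries

Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mathbb I$ denotes mutual information.

**Definition 1.** A feedback encoding function of length $n$ and power $P$ is a measurable map $x:\mathbb R^n\to\mathbb R^n$ such that $x_t(y)$ depends only on $y_1,\dots,y_{t-1}$, and $\|x(y)\|^2\le nP$ for every $y$.

A single-user IDF code assigns such a function and a decoding set to each of $N$ identities.

**Theorem 2** ([3]). *For the Gaussian channel with noiseless feedback, $P>0$ and $\lambda\in(0,\frac12)$, there is a blocklength at which deterministic IDF codes with both error probabilities at most $\lambda$ exist for every $N$.*

We use three standard facts.

- The Donsker–Varadhan inequality states that $\mathbb E_\mu f\le D(\mu\|\nu)+\log\mathbb E_\nu e^f$.
- If $A_1,A_2,\dots$ are independent, then $\sum_l\mathbb I(A_l;Y)\le\mathbb I(A_1,A_2,\dots;Y)$.
- Turán's theorem [12] states that a graph on $N$ vertices with no clique on $M$ vertices has at most $(1-\frac1{M-1})\frac{N^2}2$ edges.

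## III. System Model and Main Results

The K-SD-GMAC of [4] has output $\sum_kX_{k,t}+\sum_kS_{k,t}+Z_t$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$. The state vectors are i.i.d. $\mathcal N_K(\boldsymbol\mu,\boldsymbol\Sigma)$, independent of the noise and unknown to all terminals. Each sender has power $P_{total}$ and strictly causal noiseless feedback. The K-GMAC is the case without states.

After subtracting the mean and rescaling, both channels become
$$Y_t=\sum_{k=1}^KX_{k,t}+Z_t,\qquad Z_t\sim\mathcal N(0,1),\qquad P=\frac{P_{total}}{\sigma^2+\mathbf 1^T\boldsymbol\Sigma\mathbf 1}.$$
We work with this form. Note that $P$ may depend on $K$ through the states.

The senders hold $\boldsymbol i\in[N]^K$, and the receiver expects $\boldsymbol j\in[N]^K$. The *mismatch set* is $\Delta(\boldsymbol i,\boldsymbol j)=\{k:i_k\ne j_k\}$.

**Definition 3.** An $(n,K,N,s,\lambda)$ deterministic IDF code consists of feedback encoding functions $x_k(a,\cdot)$ of length $n$ and power $P$, for $k\in[K]$ and $a\in[N]$, and a decoder $g(\boldsymbol j,y)$. The decoder returns either a subset of $[K]$ of size at most $s$ or the symbol $*$. The correct answer is $\Delta(\boldsymbol i,\boldsymbol j)$ if this set has at most $s$ elements, and $*$ otherwise. For all $\boldsymbol i$ and $\boldsymbol j$, the answer must be correct with probability at least $1-\lambda$.

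For $s=0$ this is the code defined in [4], with decoding sets $\{y:g(\boldsymbol j,y)=\emptyset\}$. For $s=K$ it requires all $K$ separate decisions to be correct together.

**Definition 4.** The least blocklength $n^*(K,s,\lambda)$ is the smallest $n$ such that an $(n,K,N,s,\lambda)$ code exists for every $N$.

Throughout, $\lambda\in(0,1)$ is fixed and limits are taken as $K\to\infty$.

**Theorem 5.** *Let $s\le K$ and $P$ depend on $K$, with $P$ bounded and $sP\to\infty$. Then*
$$n^*(K,s,\lambda)=(1+o(1))\,\frac{2s\log K}{\log(1+2sP)}.\tag{1}$$
*In particular, $n^*(K,K,\lambda)=(2+o(1))K$ for every fixed $P>0$.*

For fixed $s\ge1$, the number of senders can be exponential in the blocklength.

**Theorem 6.** *Fix $P>0$. Then $n^*(K,0,\lambda)$ is bounded in $K$. For fixed $s\ge1$ and every integer $M\ge2$ with $(1-\frac1M)^s>1-\lambda$,*
$$\frac1{2s}\log\Big(1+\frac{2sPM}{M-1}\Big)\le\liminf\frac{\log K}{n^*(K,s,\lambda)}\le\limsup\frac{\log K}{n^*(K,s,\lambda)}\le\frac1{2s}\log\Big(1+\frac{2sP}{1-\lambda}\Big).$$

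Both bounds tend to $\frac1{2s}\log(1+2sP)$ as $\lambda\to0$, in agreement with (1). The lower bound is always strictly larger than this limit, so the strong converse fails. For $s=1$ we determine the dependence on $\lambda$.

**Theorem 7.** *Fix $P>0$ and an integer $M\ge2$. If $\frac1M<\lambda<\frac1{M-1}$, then*
$$\lim\frac{\log K}{n^*(K,1,\lambda)}=\frac12\log\Big(1+\frac{2PM}{M-1}\Big).$$

Next, suppose that the senders have independent states of the same fixed positive variance. Then $P$ is of order $1/K$.

**Theorem 8.** *If $P=O(1/K)$, $s\ge1$ and $\log s=o(\log K)$, then*
$$n^*(K,s,\lambda)=(1+o(1))\,\frac{\log K}{2P}.$$

**Remark 9.** Under the assumptions of Theorem 8, the right side of (1) is asymptotic to $(\log K)/P$. The saving of one half requires a use of feedback beyond common randomness; see Corollary 14.

## IV. Proof

The receiver can compute what the expected identities would have sent. It can therefore form the *residual*
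$$\tilde y=y-\sum_kx_k(j_k,y).$$
When $\boldsymbol i$ is sent,
$$\tilde Y=\sum_{k\in\Delta(\boldsymbol i,\boldsymbol j)}V_k+Z,\qquad V_k=x_k(i_k,Y)-x_k(j_k,Y),\qquad\|V_k\|^2\le4nP.\tag{2}$$
Thus the matching senders cancel exactly.

### A. Common Randomness Generation and Counting

As in [3], [4], our codes are silent in the first channel use. Then $\Phi(Y_1)$ is uniform on $(0,1)$ and known to all terminals, where $\Phi$ is the standard normal distribution function. From its binary digits they compute any finite family of independent random variables with prescribed laws. We may therefore use random hash functions and codebooks. The resulting code is deterministic, and its error probability for each pair $(\boldsymbol i,\boldsymbol j)$ is the average over these choices.

The first step estimates the number of mismatches, using the second-moment sketch of Alon, Matias and Szegedy [13].

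**Lemma 10.** *For $\varepsilon,\eta\in(0,1)$ and $b>0$, there is an integer $\ell=\ell(\varepsilon,\eta,b)$ with the following property. If $A^2\max(s,1)\ge b$, then $\ell$ channel uses with inputs $\pm A$ distinguish $|\Delta|\le s$ from $|\Delta|>(1+\varepsilon)s$ with error probability at most $\eta$.*

*Proof.* For each sender, identity and time, draw an independent fair sign, and use $A$ times this sign as the input. Let $d=|\Delta|$. The residual symbols are i.i.d., with mean zero and variance $v_d=1+2A^2d$. Each is a sum of independent centered terms of kurtosis at most $3$, so its fourth moment is at most $3v_d^2$. The empirical second moment thus has mean $v_d$ and variance at most $2v_d^2/\ell$.

If $d>(1+\varepsilon)s$, then $d-s\ge\varepsilon\max(s,1)$, and so
$$v_d/v_s\ge\kappa^2:=1+\frac{2\varepsilon b}{1+2b}.$$
Compare the empirical second moment with $\kappa v_s$ and apply Chebyshev's inequality. ∎

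Put $s'=\min(K,\lfloor(1+\varepsilon)s\rfloor)$. A *locator* is a scheme that finds $\Delta$ whenever $|\Delta|\le s'$, with some error probability $\lambda'$. Run the test of Lemma 10 and then a locator. Answer $*$ if the test reports a large set or the locator returns more than $s$ senders. Otherwise return the locator's set. This is a code with resolution $s$ and error probability at most $\lambda'+\eta$. It therefore suffices to construct locators with $\lambda'$ bounded below $\lambda$ by a fixed margin.

### B. Change of Measure

In each converse we choose random tuples $\boldsymbol I,\boldsymbol J$ and a random set $T\subseteq[K]$. Given these, the output $Y$ has density
$$W(y|\boldsymbol I)=(2\pi)^{-n/2}\exp\Big(-\tfrac12\Big\|y-\sum_kx_k(I_k,y)\Big\|^2\Big).$$
We use the following form of the usual information-spectrum bound.

**Lemma 11.** *Let $Q(\cdot|\boldsymbol j)$ be positive probability densities, and put $\imath=\log\frac{W(Y|\boldsymbol I)}{Q(Y|\boldsymbol J)}$. Let $w\ge0$ satisfy*
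$$\mathbb E[w(\boldsymbol I,\boldsymbol J,T,y)\mid\boldsymbol J]\le1\quad\text{for every fixed }y.\tag{3}$$
*Then $\Pr[\log w(\boldsymbol I,\boldsymbol J,T,Y)>\imath+\gamma]\le e^{-\gamma}$ for all $\gamma>0$.*

*Proof.* We have $\mathbb E[we^{-\imath}]=\int\mathbb E[w(\boldsymbol I,\boldsymbol J,T,y)Q(y|\boldsymbol J)]\,dy\le1$. Apply Markov's inequality. ∎

### C. Proof of Theorem 5

The assumptions imply $s\to\infty$.

**Achievability.** Let
$$M=\Big\lceil\frac{2s'}\lambda\Big\rceil,\qquad m=\Big\lceil\frac{2(1+\varepsilon)s'\log K}{\log(1+s'P/16)}\Big\rceil.$$
Draw hash functions $H_k:[N]\to[M]$ with independent uniform values. Draw codewords $c_k(h)\in\mathbb R^m$, $h\in[M]$, with i.i.d. $\mathcal N(0,P/2)$ entries. Sender $k$ transmits $c_k(H_k(i_k))$.

If some codeword has energy above $mP$, all senders stay silent instead. This has probability at most $KMe^{-m(1-\log2)/2}=o(1)$, since $M=O(K)$ and $m/\log K\to\infty$.

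Write $v=(H_k(i_k))_k$ and $u^0=(H_k(j_k))_k$. If $|\Delta|\le s'$, then $\Delta(v,u^0)=\Delta$ with probability at least $1-\lambda/2$. The locator minimizes $\|Y-\sum_kc_k(u_k)\|$ over all $u\in[M]^K$ within Hamming distance $s'$ of $u^0$, and returns $\Delta(u,u^0)$.

For a candidate at distance $d$ from $v$, the signal differs from the true one by $G\sim\mathcal N(0,dP\,\mathrm{Id})$. This candidate is preferred to $v$ with probability at most
$$\mathbb E\,e^{-\|G\|^2/8}=(1+dP/4)^{-m/2}.$$

- For $d\ge s'/4$, this is at most $K^{-(1+\varepsilon)s'}$. The total number of candidates is at most $(eKM/s')^{s'}=K^{s'}e^{O(s')}$.
- For $1\le d<s'/4$, concavity gives $\log(1+dP/4)\ge\frac{4d}{s'}\log(1+s'P/16)$. The probability is therefore at most $K^{-4d}$, and there are at most $(KM)^d$ such candidates.

Both contributions to the union bound vanish. Add the test of Lemma 10 with $A^2=P$. The total length $1+\ell+m$ is at most $(1+\varepsilon)^2+o(1)$ times the right side of (1). Let $\varepsilon\to0$.

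**Converse.** Take a code with $N\ge s^2$. Fix $\varepsilon\in(0,\frac15)$ and put
$$\delta=\frac{1-\lambda}8,\qquad q=(1-2\varepsilon)\frac sK,\qquad\rho=\varepsilon\frac sK.$$
Let $\boldsymbol I$ be uniform on $[N]^K$. Independently, let $T$ contain each sender independently with probability $q$. Obtain $\boldsymbol J$ from $\boldsymbol I$ by resampling the coordinates in $T$ uniformly.

Then $\boldsymbol J$ is independent of $T$. Given $(\boldsymbol J,T)$, the $I_k$ with $k\in T$ are independent and uniform, and the others equal $J_k$. Hence, given $\boldsymbol J$ alone, the $I_k$ are independent and $\Pr[I_k\ne J_k\mid\boldsymbol J]\le q$.

The next lemma bounds the information that the decoder needs. Locating $T$ accounts for $s\log(K/s)$. A further $s\log s$ arises because the decoder must change its answer if any one member of $T$ matches after all.

**Lemma 12.** *There is a function $w$ satisfying (3) such that, for large $K$,*
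$$\Pr\big[\log w(\boldsymbol I,\boldsymbol J,T,Y)\ge(1-5\varepsilon)s\log K\big]\ge5\delta.$$

*Proof.* Let an auxiliary set $T'$ contain each sender independently with probability $\rho$. Let $\boldsymbol U$ be an independent uniform tuple. For $B\subseteq[K]$, write $\boldsymbol i^B$ for $\boldsymbol i$ with its coordinates in $B$ replaced by those of $\boldsymbol U$. Averaging only over $T'$ and $\boldsymbol U$, define
$$\begin{aligned}
F(B)&=\Pr[g(\boldsymbol i^B,y)=B],&\chi(T)&=\Pr[g(\boldsymbol j^{T'},y)=T\cup T'],\\
\Psi(T)&=\mathbb E\,F(T\cup T'),&\psi_k(T)&=\mathbb E\,F((T\cup T')\setminus\{k\}).
\end{aligned}$$
Here $\chi$ depends on $(\boldsymbol j,y)$, and the other three depend on $(\boldsymbol i,y)$. With $p(T)=q^{|T|}(1-q)^{K-|T|}$, set
$$w=\frac{2^{-s}\chi(T)}{p(T)}\prod_{k\in T}\frac{1+|T|\psi_k(T)}2 .$$

*Step 1: verification of (3).* Fix $y$ and condition on $\boldsymbol J=\boldsymbol j$ and on $T$. For $k\in T$, the quantity $\psi_k(T)$ is then a function of $I_k$ alone, because the other coordinates in $T$ are replaced. These quantities are therefore independent.

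Averaging over $I_k$ amounts to replacing coordinate $k$ as well. So the mean of $\psi_k(T)$ is
$$\bar\psi_k=\Pr\big[g(\boldsymbol j^{T\cup T'},y)=(T\cup T')\setminus\{k\}\big].$$
These events are disjoint for distinct $k\in T$, so $\sum_{k\in T}\bar\psi_k\le1$. By the inequality of arithmetic and geometric means, the product in $w$ has conditional mean at most $1$.

Moreover, $\sum_T\chi(T)\le2^s$, because $T$ must be a subset of the decoder's output. Since $T$ is independent of $\boldsymbol J$, this proves (3).

*Step 2: $\psi_k$ is close to $\Psi$ for most $k\in T$.* Fix $\boldsymbol i$, $y$ and $T$. For $k\notin T$,
$$\Psi(T\cup\{k\})-\psi_k(T\cup\{k\})=\mathbb E[F(T\cup T')\mid k\in T']-\mathbb E[F(T\cup T')\mid k\notin T'].$$
The functions $(\mathbf 1\{k\in T'\}-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal, and $0\le F\le1$. By Bessel's inequality, the squares of these differences sum over $k\notin T$ to at most $1/(\rho(1-\rho))$.

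Now average over $T$, using $p(T\cup\{k\})=\frac q{1-q}p(T)$. We obtain
$$\mathbb E\sum_{k\in T}\big(\Psi(T)-\psi_k(T)\big)^2\le\frac{q}{(1-q)\rho(1-\rho)}\le\varepsilon^{-2}.$$
The set $T$ is independent of $(\boldsymbol I,Y)$, so the same bound holds at the random point $(\boldsymbol I,Y)$. By Markov's inequality, with probability $1-o(1)$, at most $\varepsilon s$ indices $k\in T$ have $|\Psi(T)-\psi_k(T)|>\delta/2$.

*Step 3: the size of $w$.* Evaluate all functions at $(\boldsymbol I,\boldsymbol J,T,Y)$. Then $\mathbb E[\chi\mid\boldsymbol I,T,Y]=\Psi$. By the definition of a code and Chebyshev's inequality,
$$\mathbb E\chi=\mathbb E\Psi\ge1-\lambda-\Pr[|T\cup T'|>s]-\frac sN=8\delta-o(1).$$
Each of the events $\{\chi<\delta\}$ and $\{\Psi<\delta\}$ contributes at most $\delta$ to $\mathbb E\chi$. Hence
$$\Pr[\chi\ge\delta,\ \Psi\ge\delta]\ge6\delta-o(1).$$
Also, $(1-3\varepsilon)s\le|T|\le s$ with probability $1-o(1)$.

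Suppose that these events and the event of Step 2 all occur. Then $1/p(T)\ge(K/s)^{(1-4\varepsilon)s}$. Every factor of the product is at least $\frac12$, and at least $(1-4\varepsilon)s$ factors are at least $\delta s/16$. Thus
$$\log w\ge(1-4\varepsilon)s\Big(\log\frac Ks+\log s\Big)-O(s),$$
which proves the lemma. ∎

We next bound the information that the channel supplies. Feedback can correlate the terms $V_k$ in (2), so their sum could a priori have power of order $s^2P$. The proof shows that such alignment would require more information than the channel carries.

**Lemma 13.** *There are densities $Q$ such that, with probability at least $1-\delta$,*
$$\imath\le(1+o(1))\,\frac n2\log(sP).$$
*The term $o(1)$ does not depend on $n$ or on the code.*

*Proof.* Given $(\boldsymbol J,Y^{t-1})$, the law of $\tilde Y_t$ is a finite mixture of unit-variance Gaussians with bounded means. Let $\nu_t$ be its median. Then $\zeta_t=\operatorname{sign}(\tilde Y_t-\nu_t)$ is a fair sign given $(\boldsymbol J,Y^{t-1})$. Put
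$$\Lambda=\frac1n\sum_t|\tilde Y_t-\nu_t|,\qquad\beta=\mathbb E\Lambda,\qquad r=\frac1n\mathbb I(\boldsymbol I;Y|\boldsymbol J).$$
Since $\mathbb E[\zeta_t\nu_t]=0$ and $\mathbb E|Z_t|\le1$, equation (2) gives
$$n\beta\le n+\sum_k\mathbb E\langle\zeta,V_k\rangle.\tag{4}$$

Fix $\boldsymbol j$, $k$ and $a$, and consider $\Xi=\langle\zeta,x_k(a,Y)-x_k(j_k,Y)\rangle$ under the law $P_{Y|\boldsymbol J=\boldsymbol j}$. The coefficient $d_t$ of $\zeta_t$ depends only on $Y^{t-1}$. Hence $\exp\sum_{t\le t'}(\theta\zeta_td_t-\theta^2d_t^2/2)$ is a supermartingale in $t'$. As $\sum_td_t^2\le4nP$, it follows that $\mathbb Ee^{\theta\Xi}\le e^{2\theta^2nP}$.

The Donsker–Varadhan inequality, optimized over $\theta>0$, yields
$$\mathbb E[\langle\zeta,V_k\rangle\mid I_k=a,\boldsymbol J=\boldsymbol j]\le\sqrt{8nP\,D(P_{Y|I_k=a,\boldsymbol J=\boldsymbol j}\,\|\,P_{Y|\boldsymbol J=\boldsymbol j})}.$$
The left side is zero when $a=j_k$, and $\Pr[I_k\ne J_k]\le q$. By the Cauchy–Schwarz inequality,
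$$\mathbb E\langle\zeta,V_k\rangle\le\sqrt{8nPq\,\mathbb I(I_k;Y|\boldsymbol J)}.$$
The $I_k$ are independent given $\boldsymbol J$, so $\sum_k\mathbb I(I_k;Y|\boldsymbol J)\le nr$. Applying Cauchy–Schwarz again, with $Kq\le s$, turns (4) into
$$\beta\le1+\sqrt{8sPr}.\tag{5}$$

For $\tau>0$, take
$$Q(y|\boldsymbol j)=\prod_t\frac1{2\tau}e^{-|\tilde y_t-\nu_t|/\tau}.$$
Each factor is a density in $y_t$ given $y^{t-1}$, so $Q$ is a density. Since $W\le2^{-n}$,
$$\imath\le n\big(\log\tau+\Lambda/\tau\big).\tag{6}$$

For every $Q$ we have $nr\le\mathbb E\,\imath$. The choice $\tau=\beta$ therefore gives $r\le1+\log\beta$. If $\beta\ge1$, then (5) implies
$$\frac{\beta}{\sqrt{1+\log\beta}}\le1+\sqrt{8sP}.$$
As $sP\to\infty$, we conclude in either case that $\log\beta\le(\frac12+o(1))\log(sP)$.

Finally choose $\tau=\beta/\delta$. By Markov's inequality, $\Lambda\le\tau$ with probability at least $1-\delta$. On this event (6) gives the claim. ∎

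Apply Lemma 11 with $\gamma=\log(1/\delta)$. With probability at least $3\delta$, the bounds of Lemmas 12 and 13 and the inequality $\log w\le\imath+\gamma$ hold together. Therefore
$$(1-5\varepsilon)s\log K\le(1+o(1))\frac n2\log(sP)+\log\frac1\delta.$$
Letting $\varepsilon\to0$ proves Theorem 5. ∎

### D. Proof of Theorems 6 and 7

The statement for $s=0$ follows from Lemma 10 with $A^2=P$ and $\eta=\lambda$. Now fix $s\ge1$.

**Achievability.** Use Lemma 10 with $A^2=P$ and $\varepsilon<1/s$, so that $s'=s$. Choose
$$\tilde P<\frac{PM}{M-1},\qquad 0<R<\frac1{2s}\log(1+2s\tilde P),\qquad m=\Big\lceil\frac{\log K}R\Big\rceil.$$
Draw hash functions into $[M]$, and define $v$ and $u^0$ as before. Draw $G_k(h)\in\mathbb R^m$ with i.i.d. $\mathcal N(0,\tilde P)$ entries. The codewords are
$$c_k(h)=G_k(h)-\frac1M\sum_{h'}G_k(h').$$
Their entries have variance $\tilde P(M-1)/M<P$. A codeword of energy above $mP$ is replaced by zero.

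Let $|\Delta|\le s$. With probability at least $(1-1/M)^s>1-\lambda$, we have $\Delta(v,u^0)=\Delta$. We condition on such hash values and show that the remaining error probability vanishes.

With probability $1-o(1)$, none of the words $c_k(v_k),c_k(u_k^0)$ with $k\in\Delta$ was replaced. We may thus take the residual to be $L(v)+Z$, where
$$L(u)=\sum_k\big(G_k(u_k)-G_k(u_k^0)\big).$$

We use distance decoding, as in [5]. For a small $\alpha>0$, call $u$ *consistent* if $\|\tilde Y-L(u)\|^2\le m(1+\alpha)$. The locator chooses a consistent $u$ closest to $u^0$ in Hamming distance and returns $\Delta(u,u^0)$. The tuple $v$ is consistent with probability $1-o(1)$. It remains to exclude all $u\ne v$ with $|\Delta(u,u^0)|\le|\Delta|$.

Suppose such a $u$ differs from $u^0$ at $a$ positions outside $\Delta$. Then it differs from $v$ at no fewer than $\max(a,1)$ positions inside $\Delta$. Write $\tilde Y-L(u)=E_1-E_2$, where
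$$E_1=Z+\sum_{k\in\Delta}\big(G_k(v_k)-G_k(u_k)\big),\qquad E_2=\sum_{k\notin\Delta}\big(G_k(u_k)-G_k(u^0_k)\big).$$
There are at most $M^s$ vectors $E_1$. By the law of large numbers, with probability $1-o(1)$, all the tuples under consideration satisfy
$$\|E_1\|^2\ge m\,\frac{1+2\max(a,1)\tilde P}{1+\alpha}.$$
For small $\alpha$ this excludes $a=0$.

For $a\ge1$, the vector $E_2$ is isotropic and independent of all the vectors $E_1$. Consistency forces its direction into a spherical cap of half-angle $\theta<\pi/2$, where
$$\sin^2\theta=\frac{(1+\alpha)^2}{1+2a\tilde P}.$$
This cap has normalized measure at most $\sin^{m-1}\theta$, as the substitution $\sin\phi=\sin\theta\sin\phi'$ in $\int_0^\theta\sin^{m-2}\phi\,d\phi$ shows.

There are at most $M^s(KM)^a=O(e^{maR})$ such tuples. By concavity, $aR<\frac12\log(1+2a\tilde P)$ for $1\le a\le s$. The union bound therefore vanishes for small $\alpha$. Letting $R$ and $\tilde P$ approach their limits proves the lower bounds in both theorems.

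**Converse.** By the direct part, $n=n^*(K,s,\lambda)=O(\log K)$. Fix a large $N$. Let $\boldsymbol I$ be uniform, and let $T$ be an independent uniform $s$-subset of $[K]$. For $k\in T$, draw $J_k$ uniformly from $[N]\setminus\{I_k\}$, and put $J_k=I_k$ otherwise.

The tuple $\boldsymbol J$ is independent of $T$, so
$$w=\binom Ks\mathbf 1\{g(\boldsymbol j,y)=T\}$$
satisfies (3). It equals $\binom Ks$ with probability at least $1-\lambda$.

Put $V=\sum_{k\in T}V_k$. For $\Gamma\ge0$, let $Q(y|\boldsymbol j)$ be the $\mathcal N(0,(1+\Gamma)\mathrm{Id})$ density evaluated at $\tilde y$. This is again a product of conditional densities, and
$$\imath=\frac n2\log(1+\Gamma)+\frac{\|V\|^2-\Gamma\|Z\|^2+2\langle V,Z\rangle}{2(1+\Gamma)}.\tag{7}$$
Since $V_t$ is determined by $(\boldsymbol I,\boldsymbol J,Z^{t-1})$, we have $\mathbb E\langle V,Z\rangle^2=\mathbb E\|V\|^2\le4s^2nP$. Thus $\langle V,Z\rangle$ and $\|Z\|^2-n$ are $o(\log K)$ in probability. Lemma 11 with $\gamma=\sqrt{\log K}$ now gives
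$$\liminf\Pr[\|V\|^2\le n\Gamma]>\lambda\quad\Longrightarrow\quad(1-o(1))\,s\log K\le\frac n2\log(1+\Gamma).\tag{8}$$

To estimate this probability, we show that the feedback says almost nothing about the senders in $T$. Since $\mathbb E\|Y\|^2\le n(1+K^2P)$,
$$\mathbb I(\boldsymbol I;Y)\le\frac n2\log(1+K^2P)=O(\log^2K).$$
Choose $\lfloor K/s\rfloor$ disjoint $s$-subsets at random, each distributed as $T$. Independence of the identities gives
$$\mathbb I(T,I_T,J_T;Y)=\mathbb I(I_T;Y|T)\le\frac{\mathbb I(\boldsymbol I;Y)}{\lfloor K/s\rfloor}=o(1).$$
The vector $V$ is a function of $(T,I_T,J_T,Y)$. By Pinsker's inequality, we may compute the probability in (8), up to $o(1)$, as if $Y$ were independent of $(T,I_T,J_T)$. It therefore suffices to bound it for fixed $y$ and $T$, with the pairs $(I_k,J_k)$ independent and uniform over pairs of distinct identities.

Any $l\ge2$ vectors with $\|z_a\|^2\le nP$ satisfy
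$$\frac1{l(l-1)}\sum_{a\ne b}\|z_a-z_b\|^2=\frac{2l\sum_a\|z_a\|^2-2\|\sum_az_a\|^2}{l(l-1)}\le\frac{2nPl}{l-1}.\tag{9}$$

*Theorem 6.* For fixed $y$ and $T$, the $V_k$ are independent and centered. So (9) with $l=N$ gives $\mathbb E\|V\|^2\le2snPN/(N-1)$. Let $\Gamma>2sP/(1-\lambda)$ and take $N$ large. Markov's inequality then verifies the hypothesis of (8), which proves the upper bound.

*Theorem 7.* Let $T=\{k\}$ and $\Gamma=2PM/(M-1)$. Join $a,b\in[N]$ by an edge if
$$\|x_k(a,y)-x_k(b,y)\|^2>n\Gamma.$$
By (9) with $l=M$, this graph has no clique on $M$ vertices. Turán's theorem gives
$$\Pr[\|V\|^2>n\Gamma]\le\Big(1-\frac1{M-1}\Big)\frac N{N-1}+o(1).$$
Since $\lambda<1/(M-1)$, the hypothesis of (8) holds for large $N$. The resulting bound matches the direct part. ∎

### E. Proof of Theorem 8

**Converse.** Use the distribution of Section IV-D with a single mismatch, together with $w=K\,\mathbf 1\{g(\boldsymbol j,y)=T\}$ and $\Gamma=0$. Then (7) becomes
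$$\imath=\tfrac12\|V\|^2+\langle V,Z\rangle,\qquad\|V\|^2\le4nP,\qquad\mathbb E\langle V,Z\rangle^2\le4nP.\tag{10}$$
Suppose $2nP\le(1-\varepsilon)\log K$ for infinitely many $K$. Along these $K$, we have $\imath\le(1-\frac\varepsilon2)\log K$ with probability $1-o(1)$. But $\log w=\log K$ with probability at least $1-\lambda$. This contradicts Lemma 11.

**Achievability.** We use a confirmation symbol, an idea familiar from Yamamoto and Itoh [14]. Fix $\varepsilon\in(0,1)$, so that $s'\le2s$, and put
$$m=\Big\lceil16\log\frac{8s}\lambda\Big\rceil=o(\log K),\qquad E=\frac{(1+2\varepsilon)^2}2\log K.$$
Give each sender $m+1$ channel uses of its own. Draw independent uniform vectors $\xi_{k,a}\in\{\pm1\}^m$. Sender $k$ with identity $a$ transmits $\xi_{k,a}$ and observes the corresponding outputs $y^{(k)}$. It then sends $+\sqrt E$ if $\langle y^{(k)},\xi_{k,a}\rangle\ge m/2$, and $-\sqrt E$ otherwise.

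For a matching sender, the last residual symbol is always pure noise. For a mismatched sender, $Y^{(k)}=\xi_{k,i_k}+Z^{(k)}$, and the Chernoff bound gives
$$\Pr[\langle Y^{(k)},\xi_{k,i_k}\rangle<m/2]\le e^{-m/8},\qquad\Pr[\langle Y^{(k)},\xi_{k,j_k}\rangle\ge m/2]\le e^{-m/16}.$$
Let $|\Delta|\le s'$. Except with probability at most $4se^{-m/16}\le\lambda/2$, the last residual symbol of every mismatched sender is noise plus
$$2\sqrt E=(1+2\varepsilon)\sqrt{2\log K}.$$

The locator returns the senders whose last residual symbol exceeds $(1+\varepsilon)\sqrt{2\log K}$. The additional error probability is at most
$$K\cdot K^{-(1+\varepsilon)^2}+2sK^{-\varepsilon^2}=o(1).$$

Add the test of Lemma 10 with $A=1$. Each sender spends energy $E+m+\ell=(1+o(1))E$, so the power constraint holds with $n=\lceil(E+m+\ell)/P\rceil$. Since $P=O(1/K)$, this $n$ is at least of order $K\log K$. The scheme occupies only $1+\ell+K(m+1)=o(K\log K)$ channel uses, so it fits into the block. Letting $\varepsilon\to0$ proves the theorem. ∎

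## V. Discussion and Conclusions

The codes of [3], [4] use feedback only to share the first noise sample. Our direct parts show that this suffices for Theorems 5 and 7. With independent states it does not suffice when $\lambda<\frac12$.

**Corollary 14.** *In the setting of Theorem 8, consider codes that are silent in the first channel use and depend on the feedback only through $Y_1$. If such codes exist at blocklength $n$ for every $N$, then $n\ge(1-\lambda-o(1))(\log K)/P$.*

*Proof.* In (10), $V$ is now a function of $Y_1$ and of $(T,I_T,J_T)$, which are independent. Fix $\alpha>1/(1-\lambda)$ and a large $N$. By (9) and Markov's inequality,
$$\Pr[\|V\|^2\le2\alpha nP]\ge1-\frac{N}{(N-1)\alpha}>\lambda.$$
This event and correct decoding therefore occur together with probability bounded away from zero. If $\alpha nP\le(1-\varepsilon)\log K$ for infinitely many $K$, then (10) contradicts Lemma 11 as before. ∎

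Theorem 5 also shows what identification costs beyond the detection of active users. For fixed $P$ and $s=K^\theta$ with $0<\theta<1$, detection takes about $2s(1-\theta)/\theta$ channel uses [6]. Identification takes about $2s/\theta$. The difference is two channel uses for each sender to be named, and at $s=K$ this is the entire cost.

Several cases remain open. For fixed $s\ge2$ and fixed $\lambda$, the two bounds of Theorem 6 do not meet. Theorem 7 does not cover the jump points $\lambda=1/M$. With independent states, Theorem 8 does not cover resolutions that are polynomial in $K$. Finally, we have treated only the average power constraint, and a peak constraint may change the constants.
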